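# Analysis of classification margin for nested committees with application to ordered pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin distribution of an ensemble bounds the error of its best committee of each size. In this paper, we ask whether one ordering of the classifiers can meet this bound at all sizes at once, and we determine the answer up to universal constants. The bound can always be met within constant multiples of prescribed factors $C_k$ if and only if the sums of $1/C_k$ over the ranges $2^j\le k<2^{j+1}$ are bounded. Thus infinitely many geometrically spaced sizes cost a constant factor, while all sizes up to $K$ can cost a factor of order $K$. For positive margins with a power law near zero, one ordering meets the bound within a factor $1+o(1)$. We also give an algorithm for ordering a trained ensemble.

*Keywords:* Classifier ensemble; Classification margin; Ordered pruning; Optimal bound

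## 1. Introduction

Bagging [1] and random forests [2] generate many base classifiers and combine them by voting. Large committees are costly to store and evaluate, so they are often pruned. A common method is to order the classifiers once and use as long a prefix as the budget allows [13,14,16]. In experiments, the error curve of a good ordering typically lies below that of a random ordering [14].

The classification margin [2,15] describes how well a committee of one given size can perform. Cai, Zhang and Peng [4] showed that the mean error of a random committee of size $k$ is a function of the margin distribution. They deduced that some committee of size $k$ does at least as well, and showed that this bound is tight for positive margins. Their committees for different sizes are unrelated, so the result does not cover ordered pruning.

The closest guarantees come from boosting. If all margins are at least $\alpha>0$, boost-by-majority [6] attains the binomial bound for $\alpha$ at one size chosen in advance. AdaBoost [7] attains $(1-\alpha^2)^{k/2}$ at every size, but for fixed $\alpha<1$ this is larger by a factor of order $\sqrt k$, and it uses only the least margin. Liu [11] characterized the possible mean error curves, and Lopes [12] found a sharp asymptotic bound for the variance at one size. To our knowledge, the cost of requiring the committees to be nested has not been studied.

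Section 2 defines this cost. Section 3 bounds it from both sides and identifies margin distributions for which it disappears. Section 4 gives an ordering algorithm, and Section 5 concludes.

## 2. Problem formulation

We consider two classes and odd committee sizes. A *system* consists of a distribution $D$ of instances $z=(x,y)$ with $y\in\{-1,1\}$, and of base classifiers $h(x;\theta)$ whose parameter has distribution $\vartheta$ on a space $\Theta$. We assume that the vote $\xi(z,\theta)=y\,h(x;\theta)\in\{-1,1\}$ is jointly measurable. The margin is $mr(z)=E_\vartheta\,\xi(z,\theta)$, and $F_m$ is its distribution function under $D$.

For a sequence $\theta_1,\theta_2,\ldots$ in $\Theta$, with repetitions allowed, put

$$S_k(z)=\sum_{t\le k}\xi(z,\theta_t),\qquad err_k=P_D(S_k\le 0).$$

If the $\theta_t$ are drawn independently from $\vartheta$, then by Fubini's theorem $err_k$ has mean

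$$b_k=\int_{-1}^1B(\alpha,k)\,dF_m(\alpha),\qquad B(\alpha,k)=P\left(\mathrm{Bin}\left(k,\tfrac{1-\alpha}2\right)>\tfrac k2\right).\tag{1}$$

This is the bound of [4, Proposition 1].

**Definition 1** (*Price of nesting*). Let $w=(w_k)$ be nonnegative weights on the odd sizes. The price $\Pi(w)$ is the infimum of the numbers $C$ such that every system has a sequence with

$$w_k\,err_k\le C\,b_k\quad\text{for all odd }k.\tag{2}$$

A weight $w_k=1/C_k$ tolerates a factor $C_k$ at size $k$, and a zero weight ignores that size.

**Definition 2** (*Octave norm*). For $j\ge0$, the octave $O_j$ is the set of odd $k$ with $2^j\le k<2^{j+1}$. We put

$$\|w\|=\sup_{j}\sum_{k\in O_j}w_k .$$

Markov's inequality gives $\Pi(w)\le\sum_kw_k$, which is infinite whenever infinitely many sizes have weight one. How much of this loss is real? We obtain the following results.

1. For every $w$, $\ \|w\|/(4e)\le\Pi(w)\le100\|w\|$. The same bounds hold for drawing without replacement.
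2. If the margins are positive and follow a power law near zero, some sequence has $err_k\le(1+o(1))b_k$.
3. For finitely many sizes, the constant 100 can be replaced by 8, and an ordering can be found in nearly linear time.

## 3. Classification margin and nested committees

### 3.1. Bounds for the errors of all prefixes

#### 3.1.1. Drawing with replacement

A vote does not depend on the order of its members. The next lemma uses this symmetry to keep losses from accumulating across octaves.

**Lemma 1.** *For each $j\ge0$, let $A_j\subseteq\Theta^{2^{j+1}}$ have probability at most $1/100$ under independent draws from $\vartheta$. Suppose that $A_j$ is invariant under permutations of its first $2^j$ coordinates. Then some infinite sequence satisfies $(\theta_1,\ldots,\theta_{2^{j+1}})\notin A_j$ for all $j$.*

**Proof.** For a bounded function $g$ on $\Theta^{2s}$, let $Tg$ be the function on $\Theta^s$ obtained by integrating out the last $s$ coordinates. For symmetric $g$ we have an inequality of Hoeffding [10],

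$$\mathrm{Var}(Tg)\le\tfrac12\mathrm{Var}(g).\tag{3}$$

Indeed, assume $Eg=0$, and let $u,u'$ be the values of $Tg$ on the two halves of the sample. They are independent and centered, and $E(gu)=E(gu')=Eu^2$. Hence $0\le E(g-u-u')^2=Eg^2-2Eu^2$.

In particular, if $g$ is symmetric, $0\le g\le1$ and $Eg\le1/4$, then

$$\|Tg\|_2^2\le\tfrac12\left(Eg^2+(Eg)^2\right)\le\tfrac5{32}<\left(\tfrac25\right)^2.\tag{4}$$

Fix $J$ and put $V_J^J=0$. For $j<J$, define a function on $\Theta^{2^j}$ by

$$V_j^J=\left(T\max\{1_{A_j},V_{j+1}^J\}\right)^2.\tag{5}$$

Each $V_j^J$ is symmetric and takes values in $[0,1]$. If $EV_{j+1}^J\le1/4$, then (4) gives

$$(EV_j^J)^{1/2}\le\|T1_{A_j}\|_2+\|TV_{j+1}^J\|_2\le\tfrac1{10}+\tfrac25=\tfrac12 .$$

So $EV_j^J\le1/4$ for all $j\le J$. These functions increase pointwise with $J$. By monotone convergence, their limits $V_j$ satisfy (5) and have mean at most $1/4$.

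Choose $\theta_1$ with $V_0(\theta_1)<1$. Whenever $V_j(\theta_1,\ldots,\theta_{2^j})<1$, Eq. (5) provides an extension to length $2^{j+1}$ that lies outside $A_j$ and has $V_{j+1}<1$. Repeating this step gives the sequence. □

**Proposition 2.** *If $0<\|w\|<\infty$, every system has a sequence satisfying (2) with $C=100\|w\|$.*

**Proof.** Let $A_j$ be the event that (2) fails for some $k\in O_j$. Such a $k$ is at least $2^j$, so $A_j$ has the required invariance. By Markov's inequality, $P(A_j)\le\sum_{k\in O_j}w_k/C\le1/100$. Lemma 1 applies. □

**Remark 1.** The order of drawing does not suffice, however sparse the sizes. Consider the random threshold classifiers of [12]: let $mr(z)$ be uniform on $[0,1]$, let $\theta$ be uniform on $[-1,1]$, and let $\theta$ err on $z$ when $\theta>mr(z)$. Then $err_k$ is the positive part of the median of $\theta_1,\ldots,\theta_k$, and $b_k=O(k^{-1/2})$. By asymptotic normality of the median and the Hewitt–Savage law, $err_k/b_k$ is almost surely unbounded on any given infinite set of sizes.

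#### 3.1.2. Drawing without replacement

Suppose that $\Theta$ consists of $n$ equally likely classifiers. Let $\bar b_k$ be the average error of its $k$-subsets, which is the bound of [4, Proposition 2]. In this setting Lemma 1 concerns cutsets of the Boolean lattice, whose possible level sizes were studied by Haines and Shahriari [9].

**Proposition 3.** *If $0<\|w\|<\infty$, some permutation of $\Theta$ satisfies $w_k\,err_k\le100\|w\|\,\bar b_k$ for all odd $k\le n$.*

**Proof.** We first verify (3) for a uniformly random permutation. Let $T_t$ send a function of a uniform $t$-subset to its conditional expectation given a uniform $(t-1)$-subset of it. For $t<n$,

$$T_t^*T_t=\frac{tI+A}{t(n-t+1)},$$

where $A$ is the adjacency matrix of the Johnson graph. The eigenvalues of $A$ are $(t-i)(n-t-i)-i$ for $0\le i\le\min(t,n-t)$, with $i=0$ corresponding to the constants [3, Section 9.1]. On centered functions, the eigenvalues of $T_t^*T_t$ are therefore

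$$\frac{(t-i)(n-t+1-i)}{t(n-t+1)}\le\frac{t-1}t .$$

Thus $T_t$ multiplies variances by at most $(t-1)/t$, which is trivially true for $t=n$ as well. The product over $s<t\le2s$ gives (3).

Let $2^J\le n<2^{J+1}$. Define $A_j$ as in Proposition 2, using $\bar b_k$ and only sizes $k\le n$. Start the recursion (5) from $V_J=P(A_J\mid\theta_1,\ldots,\theta_{2^J})^2$, which has mean at most $1/100$. The rest of the argument is unchanged. □

### 3.2. The tightness property

We now show that, within one octave, the union bound used above loses only a constant. The construction assigns a type to each classifier. It penalizes the $i$th committee when its largest type is exactly $i$, and nested committees cannot avoid all of these penalties.

**Proposition 4.** *Let $0<C<\|w\|/(4e)$. There is a system with finitely many instances and $n$ equally likely classifiers in which every sequence has*

$$w_k\,err_k>C\max(b_k,\bar b_k)\quad\text{for some odd }k\le n.$$

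**Proof.** Choose an octave $O_j$ of total weight $W>4eC$. If $j=0$, one classifier that always errs is enough. Otherwise let $k_1<\cdots<k_N$ be the sizes of positive weight in $O_j$. Put $H=2^{j-1}$ and $r_i=(k_i+1)/2$, so that $k_i<4H$ and $r_i\ge\max(H,2)$.

*Types.* Define $s_0=0$ and

$$s_i=\left(\frac{w_{k_1}+\cdots+w_{k_i}}W\right)^{1/H},\qquad \pi_i=s_i-s_{i-1}.$$

Then $\pi$ is a probability vector with positive entries. For $1\le i,t\le N$ put

$$\phi_i(t)=a_i1_{\{t\le i\}}+c_i1_{\{t=i\}},\qquad a_i=\frac{1-1/r_i}{s_i},\qquad c_i=\frac1{r_i\pi_i}.$$

These choices give $\sum_t\pi_t\phi_i(t)=1$. We claim that

$$R_i:=a_i^{r_i}+\frac{r_i}{k_i}c_ia_i^{r_i-1}\ \ge\ \frac{W}{4e\,w_{k_i}}.\tag{6}$$

To see this, write $u=\pi_i/s_i$. Then

$$R_i=\left(1-\frac1{r_i}\right)^{r_i-1}s_i^{-r_i}\left(1-\frac1{r_i}+\frac1{k_iu}\right)\ge\frac{s_i^{-H}}{4e}\cdot\frac{1+Hu}{Hu}.$$

Since $(1-u)^H\le1/(1+Hu)$, we also have

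$$\frac{w_{k_i}}W=s_i^H\left(1-(1-u)^H\right)\ge s_i^H\frac{Hu}{1+Hu}.$$

Multiplying the two inequalities proves (6).

*Instances.* Let $\eta>0$ be small, and put

$$q_i=\eta^{2(r_N+1-r_i)},\qquad\lambda_i=\eta^{r_i^2}\Big/\sum_l\eta^{r_l^2}.$$

All $q_i$ tend to zero with $\eta$, and

$$\lambda_lq_l^{r_i}=\eta^{(r_l-r_i)^2}\lambda_iq_i^{r_i}.\tag{7}$$

Give each of $n$ classifiers a type in $\{1,\ldots,N\}$, so that the fraction of type $t$ tends to $\pi_t$ as $n\to\infty$. To generate an instance, first choose a group $i$ with probability $\lambda_i$. Then let each classifier of type $t$ err independently with probability $q_i\phi_i(t)$. The label is an independent fair sign, and the feature is the resulting vector of $n$ outputs.

*Mean errors.* Draw $k_i$ classifiers, with or without replacement. As $n\to\infty$, they are distinct with probability tending to one, and their types become independent with law $\pi$. In group $l$, their errors thus become independent with probability $q_l$. Both $b_{k_i}$ and $\bar b_{k_i}$ therefore tend to

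$$\sum_l\lambda_lP\left(\mathrm{Bin}(k_i,q_l)\ge r_i\right)\le\binom{k_i}{r_i}\sum_l\lambda_lq_l^{r_i}.$$

Taking $n$ large enough for each $\eta$ and using (7), we obtain

$$\max(b_{k_i},\bar b_{k_i})\le(1+o(1))\binom{k_i}{r_i}\lambda_iq_i^{r_i}\qquad(\eta\to0).\tag{8}$$

*Errors of a given sequence.* Let $\tau(i)$ be the largest type among its first $k_i$ members. This is a nondecreasing map of $\{1,\ldots,N\}$ into itself. The least $i$ with $\tau(i)\le i$ therefore has $\tau(i)=i$. Fix this $i$, and write $k=k_i$ and $r=r_i$. Every member of the committee has $\phi_i\ge a_i$, and at least one has $\phi_i=a_i+c_i$.

(1) Suppose the $k$ members are distinct. Counting only instances of group $i$ on which exactly $r$ members err gives

$$err_k\ge(1-o(1))\lambda_iq_i^r\left[\binom kra_i^r+\binom{k-1}{r-1}c_ia_i^{r-1}\right]=(1-o(1))\binom kr\lambda_iq_i^rR_i .$$

By (6) and (8), $w_k\,err_k\ge(1-o(1))\frac W{4e}\max(b_k,\bar b_k)$.

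(2) Suppose a member is repeated. Then some $r$ seats are held by at most $r-1$ classifiers, so $err_k\ge\lambda_i(a_iq_i)^{r-1}$. The ratio of this quantity to (8) tends to infinity.

All the estimates are uniform over sequences. Since $W/(4e)>C$, a sufficiently small $\eta$ proves the claim. □

**Remark 2.** The lower bound persists if each committee may use its own combining rule, such as a reweighted vote. At the index $i$ above, any pattern of at most $r-1$ errors among the distinct members occurs, with either label, with probability at least a constant times $\lambda_iq_i^{r-1}$. A rule that fails on one such pattern is handled as in case (2). A rule that succeeds on all of them must be the simple majority of $k$ distinct members, which is case (1).

### 3.3. Application to ordered pruning

Propositions 2 and 4 determine which guarantees ordered pruning can offer.

**Corollary 5.** *For every $w$, $\ \|w\|/(4e)\le\Pi(w)\le100\|w\|$. In particular:*

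(a) *A set of sizes can be served within a constant factor of $b_k$, uniformly over systems, if and only if it has boundedly many elements in each octave.*

(b) *The best factor for serving all odd sizes up to $K$ is of order $K$.*

(c) *Every system has a sequence with $err_k\le100\,k\,b_k$ for all odd $k$. No function that is $o(k)$ can replace $100k$ for all systems.*

**Proof.** For (a) and (b), let $w$ be the indicator of the set of sizes. For (c), the weights $1/k$ have norm one, whereas the weights $1/C_k$ have infinite norm when $C_k=o(k)$. □

By Propositions 3 and 4, the same statements hold for permutations of finite ensembles and their random-order curves $\bar b_k$.

### 3.4. Dependence on the rate of decay

The systems in Proposition 4 have very small mean errors that change rapidly with $k$. A large price requires this behavior.

**Proposition 6.** *Let $d\ge1$ be an integer and $K\le\infty$. Suppose that $b_k\le2^db_{k'}$ whenever $k,k'\le K$ lie in the same octave. Then some sequence has $err_k\le400\,d\,b_k$ for all odd $k\le K$.*

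**Proof.** Draw the classifiers independently and fix an odd $a$. For $k\ge a$, let $U_k$ be the average error of the committees formed from $a$ of the first $k$ positions. By exchangeability, $(U_k)$ is a reverse martingale with mean $b_a$.

If a majority of $k$ votes is wrong, then a random $a$-subset has a wrong majority with probability at least $1/2$. This follows by monotonicity and by exchanging right and wrong votes. Hence $err_k\le2U_k$ for odd $k\ge a$, and Doob's inequality gives

$$P\left(err_k>t\text{ for some odd }k\ge a\right)\le2b_a/t.\tag{9}$$

Divide the relevant sizes of each octave into at most $d$ classes, so that $b_k$ varies by a factor of at most two in each. Apply (9) with $a$ the least size in a class and $t=200\,d\,b_a$. The class contains a violation with probability at most $1/(100d)$, or zero if $b_a=0$. Lemma 1 completes the proof. □

In particular, if $b_k\ge\varepsilon$ for all $k\le K$, a factor $O(\log(2/\varepsilon))$ suffices.

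### 3.5. Asymptotic properties

For regular margin distributions, the constant factor can be removed. Put

$$G(t)=P_D(0<mr\le t),\qquad b_k^+=\int_{(0,1]}B(\alpha,k)\,dF_m(\alpha).$$

**Proposition 7.** *Suppose that $c_1t^\kappa\le G(t)\le c_2t^\kappa$ for $0<t\le1$, where $c_1,c_2,\kappa>0$. Then some sequence satisfies*

$$err_k\le F_m(0)+(1+o(1))\,b_k^+\qquad(k\to\infty,\ k\text{ odd}).$$

*In particular, if $F_m(0)=0$, then $\limsup_k err_k/b_k\le1$.*

No assumption is made on the complexity of the base classifiers. The system of Remark 1 satisfies the hypothesis, so independent draws from $\vartheta$ do not suffice. We stratify them, using the energy argument of Frieze and Kannan [8]. We also use Freedman's inequality [5]: if martingale differences are bounded by $L$ and their conditional variances sum to at most $v$, then their sum exceeds $t>0$ with probability at most $\exp(-t^2/(2v+2Lt))$.

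**Proof.** For $j\ge3$, write $M=2^j$, $\ell=\ln j$ and $\delta=j^{-1/20}$. Let

$$Z_j=\{z:0<mr(z)\le\ell/\sqrt M\},\qquad\mu_j=D(\,\cdot\mid Z_j).$$

For $k\in O_j$, the central limit theorem gives $b_k^+\ge G(M^{-1/2})B(M^{-1/2},k)\ge cM^{-\kappa/2}$ with $c>0$. Consequently, uniformly over $k\in O_j$,

$$\delta\,D(Z_j)=o(b_k^+),\qquad G(4\delta/\sqrt M)=o(b_k^+).\tag{10}$$

*Step 1: Strata.* For a law $\nu$ on $\Theta$, put

$$\rho_j(\nu)=\sup_{|f|\le1}E_{\theta\sim\nu}\left|\int f(z)\left(\xi(z,\theta)-E_\nu\xi(z,\cdot)\right)d\mu_j(z)\right|\le2 .$$

We claim that for each $i\ge3$ there is a partition $\mathcal P_i$ of $\Theta$, ignoring null sets, with at most $2^{2i^{3/4}}$ parts and

$$\sum_{Q\in\mathcal P_i}\vartheta(Q)\,\rho_j(\vartheta(\cdot\mid Q))\le i^{-1/4}\quad\text{whenever }i\le j\le i+i^{1/4}.\tag{11}$$

Start from the trivial partition $\mathcal P$, and let $\xi_{\mathcal P}$ denote $\xi$ averaged over each part. If (11) fails for some $j$, choose functions $f_Q$ witnessing the failure. Split each $Q$ by the sign $\sigma(\theta)$ of the corresponding integral, and call the new partition $\mathcal P'$. The function $g(z,\theta)=f_Q(z)\sigma(\theta)$, for $\theta\in Q$, is bounded by one and is $\mathcal P'$-measurable in $\theta$. Hence, in $L^2(\mu_j\times\vartheta)$,

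$$i^{-1/4}<\langle g,\xi-\xi_{\mathcal P}\rangle=\langle g,\xi_{\mathcal P'}-\xi_{\mathcal P}\rangle\le\|\xi_{\mathcal P'}-\xi_{\mathcal P}\|_2 .$$

The energy $\|\xi_{\mathcal P}\|_2^2\in[0,1]$ thus increases by more than $i^{-1/2}$ for this $j$, and it does not decrease for any other. There are at most $2i^{1/4}$ values of $j$, so the process stops within $2i^{3/4}$ refinements. This proves the claim.

Cut the positions $2^i<t\le2^{i+1}$ into blocks of length $d_i=2^{\lfloor i/3\rfloor}$. In each block, give $\lfloor d_i\vartheta(Q)\rfloor$ positions the law $\nu_t=\vartheta(\cdot\mid Q)$, for each $Q\in\mathcal P_i$. Fewer than $|\mathcal P_i|$ positions remain. Give them the mixture of these laws that makes the block average equal to $\vartheta$. For $t\le8$ put $\nu_t=\vartheta$.

Draw $\theta_t\sim\nu_t$ independently. Only the last incomplete block causes bias, so

$$|ES_k(z)-k\,mr(z)|\le2M^{1/3}\qquad(k\le2M).\tag{12}$$

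We show that this sequence works almost surely. Below, $j$ is large and $\tilde S_k=S_k-ES_k$.

*Step 2: Expected error on $Z_j$.* Divide $O_j$ into $O(\delta^{-3})$ windows $I$ of diameter at most $\delta^3M$. Let $\psi$ equal one on $(-\infty,0]$, equal zero on $[\delta\sqrt M,\infty)$, and be linear in between. Put

$$Y_I=\int\psi\Big(\min_{k'\in I}S_{k'}(z)\Big)\,d\mu_j(z).$$

For every $k\in I$, the contribution of $Z_j$ to $err_k$ is at most $D(Z_j)Y_I$.

Fix $k\in I$ and $z\in Z_j$ with margin $\alpha>4\delta/\sqrt M$. By (12), $ES_{k'}\ge k\alpha-\delta\sqrt M$ throughout $I$. By Kolmogorov's inequality, $|\tilde S_{k'}-\tilde S_k|\le\delta\sqrt M$ throughout $I$, except with probability at most $\delta$. Therefore

$$E\,\psi\Big(\min_{k'\in I}S_{k'}\Big)\le\delta+P(\tilde S_k\le-s),\qquad s=k\alpha-3\delta\sqrt M>\delta\sqrt M .$$

Let $v=\mathrm{Var}(S_k)\le k$. If $v\le\delta^3M$, Chebyshev's inequality bounds the last probability by $\delta$. Otherwise the Berry–Esseen theorem bounds it by

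$$\Phi(-s/\sqrt v)+O(v^{-1/2})\le\Phi(-\alpha\sqrt k)+O(\delta),$$

where $\Phi$ is the standard normal distribution function. Since $\alpha\le\ell/\sqrt M$, the same theorem gives $B(\alpha,k)=\Phi(-\alpha\sqrt k)+O(\delta)$. Integrating and using (10),

$$D(Z_j)\,EY_I\le b_k^++O(\delta)D(Z_j)+G(4\delta/\sqrt M)=(1+o(1))b_k^+.\tag{13}$$

*Step 3: Concentration.* Reveal $\theta_1,\ldots,\theta_{2M}$ in order. For each $z$, the conditional expectation of the integrand of $Y_I$ after draw $t$ is an affine function of the sign $\xi(z,\theta_t)$. Its slope is at most $1/(\delta\sqrt M)$ in absolute value. The martingale differences of $Y_I$ thus have the form

$$\frac1{\delta\sqrt M}\int f_t(z)\left(\xi(z,\theta_t)-E\xi(z,\theta_t)\right)d\mu_j(z),$$

where $|f_t|\le1$ and $f_t$ depends only on earlier draws. They are bounded by $2/(\delta\sqrt M)$, and their conditional variances are at most $2\rho_j(\nu_t)/(\delta^2M)$.

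For $j-\lceil\log_2j\rceil\le i\le j$, condition (11) applies. Each block built from $\mathcal P_i$ then contributes at most $d_ii^{-1/4}+2|\mathcal P_i|=O(d_ij^{-1/4})$ to $\sum_t\rho_j(\nu_t)$. At most $M/j$ positions come earlier. The conditional variances therefore sum to $O(\delta^{-2}j^{-1/4})=O(\delta^3)$.

Freedman's inequality gives $P(Y_I>EY_I+\delta)\le e^{-c'/\delta}$ with $c'>0$. These probabilities are summable over all windows and all $j$. By the Borel–Cantelli lemma, (10) and (13), the contribution of $Z_j$ to $err_k$ is almost surely at most $(1+o(1))b_k^+$.

*Step 4: Larger margins.* Let $z$ have margin $\alpha>\ell/\sqrt M$. By (12), $ES_k\ge M\alpha/2$ on $O_j$. Hoeffding's maximal inequality shows that $z$ is misclassified at some size in $O_j$ with probability at most $e^{-M\alpha^2/16}$. The expected mass of such misclassified instances is at most

$$\sum_{s=0}^\infty G\left(2^{s+1}\ell/\sqrt M\right)e^{-4^s\ell^2/16}=O(j^{-3}M^{-\kappa/2}).$$

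By Markov's inequality and Borel–Cantelli, this mass is almost surely at most $j^{-1}M^{-\kappa/2}=o(b_k^+)$ for all large $j$.

The remaining instances have nonpositive margin and total mass $F_m(0)$. Adding the three contributions proves the result. □

## 4. Ordering a trained ensemble

### 4.1. Algorithm framework

Suppose that $K=2^J$ classifiers have been drawn independently, as in bagging. Let $D$ be the empirical distribution of $m$ instances, and assume as in [4] that the margin distribution is known. Fix $w$ and $C$. We call a list *admissible* if it satisfies (2) for every odd $k$ smaller than its length. The procedure in Table 1 gives each half of a list a chance to come first.

**Table 1.** The procedure Order.

| Step | Operation |
|---|---|
| Input | A list $R$ whose length is a power of two. |
| 1 | If $R$ has one member, return it. |
| 2 | Split $R$ into halves $R_1,R_2$. Compute $L_1=\mathrm{Order}(R_1)$ and $L_2=\mathrm{Order}(R_2)$. |
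| Output | The concatenation $L_1R_2$ if it is admissible, and $L_2R_1$ otherwise. |

The half placed second keeps its original random order. Given the votes and the values $b_k$, the procedure takes $O(mK\log K)$ operations.

### 4.2. Performance guarantee

**Proposition 8.** *If $C\ge8\|w\|>0$, the output is admissible with probability at least $1-4\|w\|/C$, for every $K$. Hence $\Pi(w)\le8\|w\|$ when $w$ has finite support.*

**Proof.** Put $\beta=\|w\|/C\le1/8$. Let $p_j$ be the failure probability for lists of length $2^j$, so that $p_0=0$. As in Proposition 2, the event $A_j$ that (2) fails in $O_j$ has probability at most $\beta$, and it ignores the order of the first half.

For an input of length $2^{j+1}$, the list $L_1R_2$ therefore fails only if $L_1$ is inadmissible or $R_1R_2\in A_j$. The same holds with the halves exchanged. Since $L_1$ and $L_2$ are independent,

$$p_{j+1}\le p_j^2+2\beta .$$

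Because $16\beta^2+2\beta\le4\beta$, induction gives $p_j\le4\beta$ for all $j$. □

For example, with probability at least $1/2$, the procedure orders a bagged ensemble so that its prefixes of sizes $1,3,7,15,\ldots,K-1$ all have error at most $8b_k$ under $D$.

## 5. Conclusions

We have determined, up to universal constants, how closely nested committees can follow the margin bound of Cai, Zhang and Peng. Requirements at sizes within one octave add up, while requirements in different octaves do not. Serving every size can cost a linear factor, even if the combining rule changes with the size. For positive margins with a power law near zero, nesting costs nothing asymptotically.

The constants have not been optimized, and the algorithm has not been tested experimentally. It remains open to find the exact price for each individual margin distribution, and to decide whether the logarithmic factor following Proposition 6 can be reduced.
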